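# ONE LAYER OR ALL: EXACT DEPTH SELECTION BY THE GROUP LASSO IN LINEAR RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group penalty on residual layers is a standard tool for learning the depth of a network. Its guarantee in Adaptive Multi-dimensional Structured Compression (AMSC) assumes that a smaller penalty never means a deeper network, which leaves open what the penalty actually selects. In this paper, we answer this question for a stack of $L$ linear residual layers, in every dimension and for every loss. With equal weights, the penalty never selects an intermediate depth. A global minimizer computing $M\neq I$ keeps one layer if $\|(M-I)M^\top\|_F\le\|M-I\|_F$, and all $L$ layers otherwise. With adaptive weights, the survivors are always the largest layers of the pre-trained model, and we give a necessary and sufficient condition for reaching the minimal depth. We also find a hidden symmetry: the norms of the layers can be permuted arbitrarily without changing their product. Using it, we prove that repeating the adaptive fit reaches the minimal depth from any pre-trained model with a unique largest layer, in an explicit number of rounds that does not involve $L$. For smooth nonlinear blocks, we prove a local version of the one-or-all law.

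## 1 INTRODUCTION

Residual networks are often deeper than their task requires. Since a residual layer with zero parameters can be deleted, a group lasso on whole layers is a natural way to shorten them (Wen et al., 2016). AMSC (Anonymous) refines this penalty by dividing each term by the norm of the same layer in a pre-trained model, which we call the *pilot*.

The consistency theorem of AMSC rests on its Assumption 4.1: among risk minimizers, a network with no larger penalty has no larger depth. This assumption is supported only by experiments. It is also delicate, because layers can share their work. To first order, one residual update and two updates of half the size compute the same map at the same cost. The choice between them is therefore made by the interactions between layers, which raises two questions:

(1) When the work can be divided freely among the layers, how many does the penalty keep, and which ones?

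(2) When it keeps too many, can the same penalty be made to find the minimal depth?

We answer both for linear residual layers. Here one layer always suffices, so any further depth is caused by the penalty alone. The problem is nevertheless nonconvex, and the layers need not commute. Our contributions are the following:

(i) We show that one scalar $\kappa(M)$, computed from the end-to-end matrix, decides whether the minimal depth is selected (Theorem 4.1). The surviving layers are always obtained by thresholding the pilot's layer norms. With equal weights, a nonzero solution therefore has depth $1$ or $L$.

(ii) We prove that the layer norms of any linear residual network can be rearranged in any order while its product stays fixed (Theorem 4.2). Equivalently, Frobenius spheres centered at the identity commute as sets under matrix multiplication.

(iii) We prove that refitting, with each solution as the next pilot, widens the gap between the two largest layers geometrically and so terminates at the minimal depth (Theorem 4.3). This gives depth selection consistency with no monotonicity assumption and no restriction on the initial depth (Corollary 4.4).

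## 2 RELATED WORKS

**Selection consistency.** In convex regression, support recovery by the lasso and the group lasso is governed by irrepresentable conditions (Zhao & Yu, 2006; Bach, 2008), which adaptive weights remove (Zou, 2006). For networks, the adaptive group lasso recovers the relevant inputs (Dinh & Ho, 2020) and the size of a single hidden layer (Ho & Dinh, 2021). These adaptive results use a pilot whose redundant groups tend to zero, whereas an accurate deep pilot may use all its layers. AMSC treats depth under the assumption described above. Liu et al. (2026) give a first-order test for whether inserting a block can reduce the loss. The necessity of our condition is also a first-order fact, and the new part is that it suffices globally. Repeated reweighting is an established idea (Candès et al., 2008). Our contribution to it is finite termination at the minimal depth.

**Penalized residual networks.** Hardt & Ma (2017) construct linear residual networks with uniformly small layers. Boix-Adsera (2025) computes their minimum cost under weight decay with penalized embedding layers, where the problem separates over singular values. Our problem has no such separation, and we ask for the support of the minimizers. Esteve-Yagüe & Geshkovski (2021) show that $\ell^1$-penalized neural ODE controls vanish after a stopping time, using a loss integrated over depth. Our loss sees only the output.

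**Matrix products.** Our stationarity equation is a discrete momentum balance of the kind studied by Moser & Veselov (1991). The conserved quantity we derive from it is analogous to the constant speed of geodesics on $GL(d)$ (Martin & Neff, 2014). Ipsen & Kieburg (2014) show that independent isotropic random matrices commute in distribution. To prove Theorem 4.2, we establish such a relation for spherical perturbations of the identity, which are not isotropic.

## 3 ADAPTIVE DEPTH COMPRESSION OF LINEAR LAYERS

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius (or Euclidean) norm and inner product. A stack of $L\ge2$ layers $z_l=z_{l-1}+A_lz_{l-1}$ has parameters $\theta=(A_1,\dots,A_L)$ with $A_l\in\mathbb R^{d\times d}$, and computes

$$\Pi(\theta)=(I+A_L)\cdots(I+A_1).$$

Layer $l$ is *active* if $A_l\ne0$, and $\mathrm{dep}(\theta)$ counts the active layers. The minimal depth of every $M\neq I$ is one. We study the AMSC objective without its width penalty:

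$$\hat\theta\in\arg\min_\theta\ \mathcal L(\Pi(\theta))+\lambda Q(\theta),\qquad Q(\theta)=\sum_{l=1}^Lw_l\|A_l\|,\qquad\lambda>0. \tag{1}$$

The loss $\mathcal L$ is arbitrary, so the stack may sit inside a larger nonlinear network. The plain group lasso takes $w_l=1$. Given a nonzero pilot $\tilde\theta$, the AMSC weights are, up to a common factor absorbed into $\lambda$,

$$w_l=\max_k\|\tilde A_k\|\,/\,\|\tilde A_l\|. \tag{2}$$

A layer of infinite weight is deleted. Let $w_{(1)}\le w_{(2)}$ be the two smallest weights. The *gap* $\rho=w_{(2)}/w_{(1)}\in[1,\infty]$ is the ratio of the pilot's two largest layer norms.

We call $\theta$ *optimal* if it minimizes $Q$ among all parameters with the same product. Every solution of equation 1 is optimal, whatever $\mathcal L$ and $\lambda$ are. Finally, the *gain* of a matrix $M\ne I$ is

$$\kappa(M)=\frac{\|(M-I)M^\top\|}{\|M-I\|}\le\|M\|_{\rm op}. \tag{3}$$

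## 4 EXACT DEPTH SELECTION

In this section, we first describe a single fit and then show how repetition corrects it.

**Theorem 4.1.** *Let $\theta$ be optimal, with $M=\Pi(\theta)\ne I$.*

*(a) If $\kappa(M)\le\rho$, exactly one layer is active, and it has the smallest weight.*

*(b) If $\kappa(M)>\rho$, at least two layers are active, and the active set is $\{l:w_l<p\}$ for some $p>0$.*

*In particular, for equal weights,*

$$\mathrm{dep}(\theta)=\begin{cases}1,&\kappa(M)\le1,\\ L,&\kappa(M)>1.\end{cases}$$

Theorem 4.1 covers every minimizer and every matrix, including singular ones and the boundary case $\kappa(M)=\rho$. It shows that the data decide only how many layers survive. Which layers survive is decided by magnitude pruning of the pilot, regardless of their positions. The next result explains why position plays no role.

**Theorem 4.2.** *For every $\theta$ and every permutation $\pi$ of $\{1,\dots,L\}$, there is $\theta'$ with $\Pi(\theta')=\Pi(\theta)$ and $\|A'_l\|=\|A_{\pi(l)}\|$ for all $l$.*

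Reordering the layers would generally change the product, so the theorem requires new matrices. It lets us compare any two layers as if they were adjacent.

Now start from a pilot $\theta^0$. In round $t\ge1$, let $\theta^t$ solve equation 1 with the weights built from $\theta^{t-1}$, and stop as soon as $\mathrm{dep}(\theta^t)\le1$. The loss and $\lambda$ may change between rounds. Write $\rho_t$ for the ratio of the two largest layer norms of $\theta^t$, and $\log_+x=\log\max(1,x)$.

**Theorem 4.3.** *Suppose that $\rho_0>1$ and that $\|\Pi(\theta^t)-I\|\le R$ in every round. Each round with $\mathrm{dep}(\theta^t)\ge2$ satisfies*

$$\rho_t^2-1\ \ge\ \Big(1+\frac{2}{4+R}\Big)(\rho_{t-1}^2-1). \tag{4}$$

*The procedure stops after at most*

$$T=1+\Big\lceil\Big(3+\frac R2\Big)\log_+\frac{R(R+2)}{\rho_0^2-1}\Big\rceil$$

*rounds.*

Neither $L$ nor $d$ appears in this bound. The pilot need not be accurate or nearly sparse. It only needs a unique largest layer.

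**Corollary 4.4.** *Consider $n$ independent samples from $y=M^*x+\varepsilon$, where $M^*\ne I$, $x$ and $\varepsilon$ have finite second moments, $\mathbb E\,xx^\top\succ0$ and $\mathbb E\,\varepsilon x^\top=0$. Use the mean squared error, any $0<\lambda_n\to0$, and any initial depths $L_n\ge2$.*

*(a) Suppose the gap converges in probability to a constant $\rho$. For a single fit, $\mathbb P(\mathrm{dep}(\hat\theta)=1)$ tends to $1$ if $\kappa(M^*)<\rho$ and to $0$ if $\kappa(M^*)>\rho$. With equal weights and $\kappa(M^*)>1$, we have $\mathbb P(\mathrm{dep}(\hat\theta)=L_n)\to1$.*

*(b) Suppose $\mathbb P(\rho_0>1)\to1$. With probability tending to one, the repeated fit stops at depth one.*

*In both cases the fitted matrix converges in probability to $M^*$.*

Appendix A contains the proofs. For Theorem 4.1, we show that $w_l\,\kappa(I+A_l)$ takes a common value $p$ on the active layers, and that $p$ decides both whether to insert a layer and whether to merge two. Global sufficiency comes from a relaxation with one inverse layer, whose presence forces $p$ to be small. Theorem 4.2 is proved by a probabilistic argument, and Theorem 4.3 by strong duality for two layers.

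## 5 EXAMPLES AND DISCUSSION

### 5.1 THE INFLUENCE OF THE TARGET

By equation 3, every contraction $M\neq I$ is given depth one. In the other direction, Lemma A.1 gives, for $E\ne0$,

$$\kappa(I\pm E)^2=1+\frac{\pm2\,\mathrm{tr}(E^\top E^2)+\|E^\top E\|^2}{\|E\|^2}.$$

Hence, with equal weights, at least one of $I+E$ and $I-E$ uses all $L$ layers, however small $E$ is. For instance, the shear $I+\epsilon e_1e_2^\top$ needs a single nonzero parameter. Its gain is $\sqrt{1+\epsilon^2}$, so the penalty deletes no layer.

### 5.2 THE INFLUENCE OF THE PILOT

Let $d=1$ and $M>1$. Optimal factors are positive, since otherwise taking absolute values lowers the cost. Lemma A.2 then gives $1+A_l=\max(1,p/w_l)$, where $p$ is fixed by the product. Taking $k$ weights equal to $1$ and the rest equal to $M$ gives depth $k$, so unequal weights can produce every depth.

For $L=2$ and $\rho<M$, a round with product $M$ maps the gap $\rho$ to $(\sqrt{M\rho}-1)/(\sqrt{M/\rho}-1)$. This map is smooth near $1$ and fixes $1$. A tie can therefore persist forever, and order $\log(1/(\rho_0-1))$ rounds are necessary as $\rho_0\downarrow1$. This matches the dependence on $\rho_0$ in Theorem 4.3.

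### 5.3 THE MONOTONICITY ASSUMPTION

For $L\ge3$ and finite weights, Assumption 4.1 of AMSC fails for every target in this model. For large $c$, the two layers $cI$ and $M/c$ cost more than any fixed factorization with three active layers. Our negative results thus lie outside the hypotheses of that paper's theorem, and our positive results cannot be derived from it.

### 5.4 NONLINEAR BLOCKS

Consider $L$ blocks $z\mapsto z+h(z,\theta_l)$ with a common $h$ satisfying $h(\cdot,0)=0$, such as $h=\tanh(Wz+b)$. Hold all other parameters fixed, and assume the loss $F(\theta_1,\dots,\theta_L)$ is $C^2$ near $0$. Suppose $g=-\nabla_{\theta_1}F(0)\ne0$. Put $u=g/\|g\|$ and

$$c_1=\partial_s^2F(su,0,\dots,0)\big|_{s=0},\qquad c_2=\partial_s\partial_tF(su,tu,0,\dots,0)\big|_{s=t=0}.$$

**Proposition 5.1.** *Suppose $c_1,c_2>0$ and $c_1\ne c_2$. There is $\delta>0$ such that, for all $\lambda<\|g\|$ close enough to $\|g\|$, every minimizer of $F+\lambda\sum_l\|\theta_l\|$ on $\{\sum_l\|\theta_l\|\le\delta\}$ has depth $L$ if $c_1>c_2$, and depth $1$ if $c_1<c_2$.*

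Thus the one-or-all law also governs how the regularization path leaves the origin. The proof is in Appendix B.

## 6 CONCLUSION

For linear residual layers, the depth penalty keeps the largest layers of the pilot, and it reaches the minimal depth exactly when the gain of the fitted matrix is at most the pilot's gap. Repeating the fit removes this condition. The results concern global minimizers of the depth penalty, with one square matrix per layer and no biases. For nonlinear blocks we have only the local Proposition 5.1. A global description for such blocks, and the effect of a width penalty, remain open.

## REFERENCES

Anonymous. AMSC: Adaptive multi-dimensional structured compression with theoretical guarantees. Manuscript.

F. Bach. Consistency of the group lasso and multiple kernel learning. *JMLR*, 2008.

E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.

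E. Candès, M. Wakin, and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 2008.

V. Dinh and L. S. T. Ho. Consistent feature selection for neural networks via adaptive group lasso. arXiv:2006.00334, 2020.

C. Esteve-Yagüe and B. Geshkovski. Sparsity in long-time control of neural ODEs. arXiv:2102.13566, 2021.

M. Hardt and T. Ma. Identity matters in deep learning. *ICLR*, 2017.

L. S. T. Ho and V. Dinh. Searching for minimal optimal neural networks. arXiv:2109.13061, 2021.

J. R. Ipsen and M. Kieburg. Weak commutation relations and eigenvalue statistics for products of rectangular random matrices. *Phys. Rev. E*, 2014.

Z. Liu et al. Quantifying depth sufficiency in residual neural networks: A first-order criterion. arXiv:2608.14664, 2026.

R. Martin and P. Neff. Minimal geodesics on GL(n) for left-invariant, right-O(n)-invariant Riemannian metrics. arXiv:1409.7849, 2014.

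J. Moser and A. Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Comm. Math. Phys.*, 1991.

W. Wen, C. Wu, Y. Wang, Y. Chen, and H. Li. Learning structured sparsity in deep neural networks. *NeurIPS*, 2016.

P. Zhao and B. Yu. On model selection consistency of lasso. *JMLR*, 2006.

H. Zou. The adaptive lasso and its oracle properties. *JASA*, 2006.

## A PROOF OF MAIN THEOREMS IN SECTION 4

The lemmas used below are proved in Section A.5, independently of the theorems. We discard layers of infinite weight. If only one layer remains, the claims about depth are immediate, so we assume $w_{(2)}<\infty$.

### A.1 PROOF OF THEOREM 4.1

*Proof.* If only one layer is active, it has weight $w_{(1)}$, since it can be moved to any position. Lemma A.2 then gives $w_{(1)}\kappa(M)=p\le w_{(2)}$. Hence $\kappa(M)>\rho$ forces depth at least two, and in that case Lemma A.2 identifies the active set as $\{l:w_l<p\}$. This proves (b).

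For (a), assume $\kappa(M)\le\rho$ and put $E=M-I$ and $\omega=w_{(2)}$. Consider the relaxation

$$\min_{\theta',\,C}\ Q(\theta')+\omega\|C\|\quad\text{subject to}\quad\Pi(\theta')=(I-C)M. \tag{5}$$

Its feasible set is closed and nonempty and its objective is coercive, so minimizers exist.

We claim that every minimizer $(\theta',C)$ has $\mathrm{dep}(\theta')\le1$. Suppose not. Let $N=I+A$ be the last active layer, let $w$ be its weight, and set $U=wA/\|A\|$ and $S=I-C$. Since $\theta'$ is optimal for its own product and has two active layers, Lemma A.2 gives

$$\|UN^\top\|=p>\max(w,\omega). \tag{6}$$

For any matrix $H$, multiplying both $N$ and $S$ on the left by $I+\epsilon H$ preserves the constraint. This replaces $A$ by $A+\epsilon HN$ and $C$ by $C-\epsilon HS$.

If $C=0$, the right derivative at $\epsilon=0$ gives $\langle UN^\top,H\rangle+\omega\|H\|\ge0$ for all $H$. Thus $p\le\omega$, contradicting equation 6.

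If $C\ne0$, put $V=\omega C/\|C\|$. The derivative vanishes for every $H$, so $UN^\top=VS^\top$. Lemma A.3, with $s=\|A\|/w$ and $t=\|C\|/\omega$, gives $p\le\max(w,\omega)$. This again contradicts equation 6 and proves the claim.

A minimizer of equation 5 therefore satisfies $I+A=(I-C)M$ for a single residual $A$, possibly zero. Equivalently, $E=A+CM$. Consequently,

$$\|E\|^2=\langle A,E\rangle+\langle C,EM^\top\rangle\le\big(\|A\|+\kappa(M)\|C\|\big)\|E\|.$$

Its cost is thus at least $w_{(1)}(\|A\|+\rho\|C\|)\ge w_{(1)}\|E\|$.

On the other hand, the given optimal $\theta$ has $Q(\theta)\le w_{(1)}\|E\|$, by comparison with a single layer. Hence $(\theta,0)$ is itself a minimizer of equation 5, and the claim gives $\mathrm{dep}(\theta)\le1$. Since $M\ne I$, the depth is one. $\square$

### A.2 PROOF OF THEOREM 4.2

*Proof.* It suffices to exchange the norms $a,b$ of two adjacent layers. Let $A,B$ be independent and uniformly distributed on the Frobenius spheres of radii $a,b$ about $0$. We show that

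$$(I+B)(I+A)\ \overset{d}{=}\ (I+A)(I+B). \tag{7}$$

Fix a matrix $G$ with a full singular value decomposition $G=\sum_{i=1}^d\sigma_iu_iv_i^\top$. Then

$$\langle G,(I+B)(I+A)\rangle=\sum_i\sigma_i\langle u_i+B^\top u_i,\ v_i+Av_i\rangle. \tag{8}$$

Let $O_i$ be the reflection exchanging $u_i$ and $v_i$, or the identity if they coincide. Define $A'$ and $B'$ by

$$A'v_i=O_iB^\top u_i,\qquad B'^\top u_i=O_iAv_i,\qquad i=1,\dots,d.$$

Since $(u_i)$ and $(v_i)$ are orthonormal bases, the maps $B\mapsto A'$ and $A\mapsto B'$ are linear isometries for the Frobenius norm. Hence $(B',A')$ has the law of $(A,B)$. Moreover,

$$u_i+B'^\top u_i=O_i(v_i+Av_i),\qquad v_i+A'v_i=O_i(u_i+B^\top u_i),$$

so every inner product in equation 8 is unchanged. Therefore

$$\langle G,(I+B)(I+A)\rangle=\langle G,(I+B')(I+A')\rangle\ \overset{d}{=}\ \langle G,(I+A)(I+B)\rangle.$$

By the Cramér–Wold theorem, the law of a random vector is determined by the laws of its linear functionals. This proves equation 7.

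The two sides of equation 7 have the same support. Each support is the full image of the product of the two spheres, because that product is compact, its measure has full support, and multiplication is continuous. So a matrix can be factored with layer norms $(a,b)$ if and only if it can be factored with layer norms $(b,a)$. $\square$

### A.3 PROOF OF THEOREM 4.3

*Proof.* Consider a round whose weights have gap $\rho>1$ and whose solution $\theta$ has depth at least two. By Theorem 4.2, the layer $i$ of smallest weight has the largest norm, since otherwise exchanging two norms would lower $Q$. Let $j$ have the largest norm among the other layers, and put

$$a=\|A_i\|,\qquad b=\|A_j\|>0,\qquad\rho'=a/b\ge1,\qquad r=w_j/w_i\ge\rho.$$

Comparison with a single layer gives $2w_ib\le Q(\theta)\le w_iR$, so $b\le R/2$.

By Theorem 4.2, the set of norm vectors attainable for a given product is invariant under permutations. Permuting weights and norms together therefore preserves optimality, and we may assume $i=1$ and $j=2$.

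Set $\alpha=w_1/a$ and $\beta=w_2/b$, so that $\beta/\alpha=r\rho'>1$. For any pair $(A,B)$ with $(I+B)(I+A)=(I+A_2)(I+A_1)$, we have

$$\alpha\|A\|^2+\beta\|B\|^2\ \ge\ 2\big(w_1\|A\|+w_2\|B\|\big)-(w_1a+w_2b)\ \ge\ \alpha a^2+\beta b^2.$$

The first inequality follows by expanding $\alpha(\|A\|-a)^2+\beta(\|B\|-b)^2\ge0$, and the second from optimality. Thus Lemma A.4 applies to $(A_1,A_2)$. Dividing its conclusion by $\beta b^2$ gives

$$\frac{\rho'}r-1\ \ge\ \frac{1-1/(r\rho')}{4+2b}.$$

In particular $\rho'>r$, and hence $\rho'-r\ge(r-1/r)/(4+2b)$. It follows that

$$\rho'^2-1\ \ge\ r^2-1+2r(\rho'-r)\ \ge\ (r^2-1)\Big(1+\frac1{2+b}\Big).$$

Since $r\ge\rho$ and $b\le R/2$, equation 4 follows by induction on $t$.

Suppose the first $T-1$ rounds do not stop. Using $\log(1+2/(4+R))\ge2/(6+R)$, we obtain $\rho_{T-1}^2-1\ge R(R+2)$. Hence $\rho_{T-1}\ge1+R\ge\|\Pi(\theta^T)\|_{\rm op}$. If $\Pi(\theta^T)\ne I$, equation 3 and Theorem 4.1(a) give depth one. Otherwise optimality gives $\theta^T=0$. $\square$

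### A.4 PROOF OF COROLLARY 4.4

*Proof.* Let $\Sigma_n=n^{-1}\sum_ix_ix_i^\top$ and let $\bar M$ be the least squares estimator. By the law of large numbers, $\Sigma_n\to\mathbb E\,xx^\top$ and $\bar M\to M^*$ in probability. Solutions of equation 1 exist by coercivity. Comparing a solution with the network that places $\bar M-I$ in a layer of weight one gives

$$\sigma_{\min}(\Sigma_n)\,\|\Pi(\hat\theta)-\bar M\|^2\le\mathcal L(\Pi(\hat\theta))-\mathcal L(\bar M)\le\lambda_n\|\bar M-I\|.$$

This bound does not involve the weights, the depth or the round. Thus the fitted matrices converge in probability to $M^*$, uniformly over all rounds.

Since $\kappa$ is continuous at $M^*\ne I$, Theorem 4.1 gives (a). With probability tending to one, Theorem 4.3 applies with $R=\|M^*-I\|+1$ and no round has product $I$. This gives (b). $\square$

### A.5 RELATED LEMMAS

**Lemma A.1.** *For all $A,B\in\mathbb R^{d\times d}$,*

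$$\|A(I+A)^\top\|^2=\|(I+A)^\top A\|^2=\|A\|^2+2\,\mathrm{tr}(A^\top A^2)+\|A^\top A\|^2, \tag{9}$$

$$\|(I+B)(I+A)-I\|^2=\|A\|^2+\|B\|^2+2\langle A(I+A)^\top,(I+B)^\top B\rangle-\|BA\|^2. \tag{10}$$

*Proof.* Equation 9 follows by expansion, since the trace is invariant under cyclic shifts and transposition. For equation 10, observe that

$$\langle A+AA^\top,B+B^\top B\rangle=\langle A,B\rangle+\langle A,BA\rangle+\langle B,BA\rangle+\|BA\|^2,$$

and compare with the expansion of $\|A+B+BA\|^2$. $\square$

**Lemma A.2.** *Let $\theta\ne0$ be optimal. The number $p=w_l\,\kappa(I+A_l)$ is the same for all active layers, and every inactive layer has $w_l\ge p$. If $\mathrm{dep}(\theta)\ge2$, every active layer has $w_l<p$.*

*Proof.* Suppose $I+A$ and $I+B$ are consecutive among the active layers, in this order. Let their weights be $w,w'$, and put $a=\|A\|$, $b=\|B\|$, $U=wA/a$ and $V=w'B/b$. Replacing them by $(I+\epsilon H)(I+A)$ and $(I+B)(I+\epsilon H)^{-1}$ preserves the product. The derivative of $Q$ at $\epsilon=0$ vanishes for all $H$, so

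$$U(I+A)^\top=(I+B)^\top V. \tag{11}$$

Taking norms and using equation 9 gives $w\,\kappa(I+A)=w'\kappa(I+B)$. This proves the first claim.

Next, let layer $l$ be inactive, and let $W$ be a nearest active layer, with $U$ defined as above. Only identity layers lie between the two. Replace layer $l$ by $I+\epsilon H$. If $W$ comes earlier, compensate by replacing $W$ with $(I+\epsilon H)^{-1}W$. The right derivative of $Q$ gives $w_l\|H\|\ge\langle UW^\top,H\rangle$ for all $H$, so $w_l\ge p$. If $W$ comes later, use $W(I+\epsilon H)^{-1}$, which gives $w_l\ge\|W^\top U\|=p$.

Finally, return to a consecutive active pair. Placing their product in the cheaper of the two positions, and the identity in the other, cannot lower $Q$. By equations 10 and 11, this means

$$\min(w,w')^2\Big(a^2+b^2+\frac{2ab\,p^2}{ww'}-\|BA\|^2\Big)\ge(wa+w'b)^2.$$

Since $w,w'\ge\min(w,w')$, it follows that

$$\frac{2ab}{ww'}\big(p^2-\max(w,w')^2\big)\ge\|BA\|^2.$$

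Thus $p\ge\max(w,w')$, and equality would force $BA=0$. In that case, multiplying equation 11 on the right by $A$ gives $A^2+AA^\top A=0$, so $\mathrm{tr}(A^\top A^2)=-\|A^\top A\|^2$. Equation 9 then gives $\kappa(I+A)<1$, that is, $p<w$, a contradiction. Hence $p>\max(w,w')$. When the depth is at least two, every active layer belongs to such a pair. $\square$

**Lemma A.3.** *Let $s,t>0$, $N=I+sU$ and $S=I-tV$. If $UN^\top=VS^\top=P$, then $\|P\|\le\max(\|U\|,\|V\|)$.*

*Proof.* We have $t(N-I)N^\top=stP=s(I-S)S^\top$, and therefore

$$K:=tNN^\top+sSS^\top=tN^\top+sS^\top.$$

For a unit vector $x$, the second expression for $K$ and the Cauchy–Schwarz inequality give

$$x^\top Kx\le t\|N^\top x\|+s\|S^\top x\|\le\sqrt{(s+t)\,x^\top Kx}.$$

Thus $K\preceq(s+t)I$, so the block matrix $[\sqrt t\,N,\ \sqrt s\,S]$ has operator norm at most $\sqrt{s+t}$. Since

$$(s+t)P=[\sqrt t\,U,\ \sqrt s\,V]\,[\sqrt t\,N,\ \sqrt s\,S]^\top,$$

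we conclude that $\|P\|^2\le(t\|U\|^2+s\|V\|^2)/(s+t)$. $\square$

**Lemma A.4.** *Let $0<\alpha<\beta$ and $N\in\mathbb R^{d\times d}$. If $(A,B)$ minimizes $\alpha\|A\|^2+\beta\|B\|^2$ subject to $(I+B)(I+A)=N$, then*

$$\alpha\|A\|^2-\beta\|B\|^2\ge\frac{(\beta-\alpha)\|B\|^2}{4+2\|B\|}.$$

*Proof.* For $G$ in the open ball $\|G\|_{\rm op}<\sqrt{\alpha\beta}$, consider the Lagrangian

$$\Lambda(A,B,G)=\alpha\|A\|^2+\beta\|B\|^2-2\langle G,(I+B)(I+A)-N\rangle.$$

Take a full singular value decomposition $G=\sum_i\sigma_iu_iv_i^\top$, and use the coordinates $x_i=Av_i$ and $y_i=B^\top u_i$. Then

$$\Lambda=2\langle G,N\rangle+\sum_i\big(\alpha\|x_i\|^2+\beta\|y_i\|^2-2\sigma_i\langle u_i+y_i,v_i+x_i\rangle\big).$$

Since $\sigma_i^2<\alpha\beta$, this is a strictly convex quadratic in $(A,B)$. Its unique minimizer $(A_G,B_G)$ is given by

$$x_i=\frac{\sigma_i(\beta u_i+\sigma_iv_i)}{\alpha\beta-\sigma_i^2},\qquad y_i=\frac{\sigma_i(\alpha v_i+\sigma_iu_i)}{\alpha\beta-\sigma_i^2}. \tag{12}$$

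With $\eta_i=\sigma_i^2/(\alpha\beta-\sigma_i^2)$, the minimum value is

$$\phi(G)=2\langle G,N-I\rangle-\sum_i\eta_i\big(\alpha+\beta+2\sigma_i\langle u_i,v_i\rangle\big).$$

Each bracket is at least $(\sqrt\beta-\sqrt\alpha)^2>0$. Hence $\phi\to-\infty$ at the boundary of the ball, and $\phi$ has an interior maximizer.

The pair $(A_G,B_G)$ is smooth in $G$, since it solves a nonsingular linear system whose coefficients are affine in $G$. Therefore $\nabla\phi(G)=-2\big((I+B_G)(I+A_G)-N\big)$, and the pair is feasible at the maximizer. On feasible pairs, $\Lambda$ equals the objective. So this pair is the unique constrained minimizer, and $(A,B)$ has the form in equation 12.

Put $\eta=\sum_i\eta_i$ and $b=\|B\|$. Expanding equation 12, the terms in $\langle u_i,v_i\rangle$ cancel, and

$$\alpha\|A\|^2-\beta\|B\|^2=\sum_i\big(\alpha\|x_i\|^2-\beta\|y_i\|^2\big)=(\beta-\alpha)\eta.$$

Also, $\|\alpha v_i+\sigma_iu_i\|\le2\sqrt{\alpha\beta}$ gives $\|y_i\|^2\le4\eta_i(1+\eta_i)$. Summing, $b^2\le4\eta(1+\eta)$, and so

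$$\eta\ge\frac{\sqrt{1+b^2}-1}2=\frac{b^2}{2(1+\sqrt{1+b^2})}\ge\frac{b^2}{4+2b}.\qquad\square$$

## B PROOF OF PROPOSITION 5.1

*Proof.* Zero blocks can be moved without changing $F$. Hence $\nabla_{\theta_l}F(0)=-g$ for every $l$, and the Hessian quadratic form $\mathcal H$ of $F$ at $0$ satisfies

$$\mathcal H(t_1u,\dots,t_Lu)=q(t):=c_1\sum_lt_l^2+c_2\sum_{l\ne k}t_lt_k.$$

Write $\lambda=\|g\|-\epsilon$, $\tau(\theta)=\sum_l\|\theta_l\|$ and $m(\theta)=\sum_l(\|g\|\|\theta_l\|-\langle g,\theta_l\rangle)\ge0$. The objective minus $F(0)$ is

$$J_\epsilon(\theta)=m(\theta)-\epsilon\tau(\theta)+\tfrac12\mathcal H(\theta)+o(\tau^2).$$

The function $m$ is positively homogeneous and vanishes exactly at the points $(t_lu)_l$ with all $t_l\ge0$. At these points, $\mathcal H\ge\min(c_1,c_2)\tau^2$. On the compact set $\{\tau=1\}$, the form $\mathcal H$ therefore has a positive lower bound near the zeros of $m$, and $m$ has a positive lower bound elsewhere. Hence $J_0\ge c\tau^2$ on $\{\tau\le\delta\}$ for some $c,\delta>0$.

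A minimizer $\theta^\epsilon$ on this set has $J_\epsilon(\theta^\epsilon)\le0$, so $\tau(\theta^\epsilon)\le\epsilon/c$ and $m(\theta^\epsilon)=O(\epsilon^2)$. Every sequence of minimizers with $\epsilon\downarrow0$ thus has a subsequence along which $\theta^\epsilon/\epsilon\to(t_lu)_l$ with $t\ge0$. Comparing with the points $\epsilon(s_lu)_l$, dividing by $\epsilon^2$ and using $m\ge0$ shows that $t$ minimizes $q(s)/2-\sum_ls_l$ over $s\ge0$. In particular $t\ne0$.

If $c_1>c_2$, then $q$ is strictly convex and symmetric. All $t_l$ are then equal and positive, so every block is eventually active.

If $c_1<c_2$, then $q(s)\ge c_1(\sum_ls_l)^2$, with equality only on the coordinate axes. Hence $t_j=1/c_1$ for one index $j$, and the other coordinates vanish. For $l\ne j$ and small $\epsilon$,

$$\|\nabla_{\theta_l}F(\theta^\epsilon)\|=\|g\|-\epsilon c_2/c_1+o(\epsilon)<\lambda.$$

An active block of an interior minimizer has gradient norm exactly $\lambda$, so only block $j$ is active.

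Every sequence of minimizers has a subsequence with the stated depth, which proves the claim for all small $\epsilon$. $\square$
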